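# Learning Smoothed Residual Networks of Unbounded Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a residual network of any width and depth whose activations take a bounded number of integer values, as in binary and ternary networks. We show that after a Gaussian, even one of exponentially small variance, is added to each parameter, $f$ can be learned from random examples in time polynomial in the number of parameters. This holds under every distribution on bounded integer inputs. Each example carries one real label, of which the algorithm reads polynomially many digits. Without the perturbation, the same networks can compute pseudorandom functions. The algorithm also learns perturbed, densely connected ReLU networks of any depth whose hidden weights are stored in fixed point.

We then show that the number of activation levels has to be restricted. Under the learning with errors assumption, a single perturbed residual block with polynomially many levels is hard to learn, however precise the labels are.

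## 1 Introduction

Deciding which neural networks can be learned efficiently is a central problem of computational learning theory. In the worst case, shallow networks are already hard under cryptographic assumptions [1, 2, 3, 4]. Smoothed analysis [5] asks whether this hardness survives a small random perturbation of the parameters. For one hidden layer and Gaussian inputs, perturbed networks can be learned efficiently [6]. Daniely, Srebro and Vardi [7] asked whether smoothing also helps at larger depth. They showed that for plain feedforward ReLU networks it does not, assuming local pseudorandom generators. It has remained open whether smoothing makes any standard architecture learnable in time polynomial in its depth.

We show that it does for residual networks with low-precision activations, an architecture used for efficient inference [8]. Inputs come from $\mathcal X=\{-B,\dots,B\}^d$. The network has $s$ parameters of magnitude at most $B$, and each is perturbed by an independent $N(0,\sigma^2)$ variable. Our main result is the following.

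**Theorem 1.** *Let $f$ be a $\sigma$-smoothed residual network of any width and depth, with a $Q$-level activation. There is a deterministic online algorithm with the following guarantee, which holds with probability $1-\delta$ over the perturbation. On every sequence of inputs from $\mathcal X$, at most*
$$T=\mathrm{poly}\left(s^Q,\ \log\frac{B}{\sigma\epsilon\delta}\right)$$
*of its predictions have error larger than $\epsilon$. Each round takes time $T$ and reads at most $T$ digits of the label.*

*Consequently, under every distribution on $\mathcal X$, random examples and time $\mathrm{poly}(T,1/\epsilon)$ suffice to find, with probability $1-2\delta$, a hypothesis $h$ with $\Pr_x[|h(x)-f(x)|>\epsilon]\le\epsilon$.*

The degree of the polynomial does not depend on the depth. The same algorithm handles ReLU units when each of them has a connection to the output.

**Theorem 2.** *Let $f$ be a $\sigma$-smoothed dense ReLU network with $N$ units and any depth. Suppose that its hidden parameters are rounded to multiples of $2^{-\beta}$ after the perturbation, where $2^\beta\ge 3N|\mathcal X|/(\sigma\delta)$. Then the conclusions of Theorem 1 hold with $T=\mathrm{poly}(s,\beta,\log\frac{B}{\sigma\epsilon\delta})$.*

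The dependence on $Q$ in Theorem 1 cannot be made polynomial, even for one block. Let $\rho_Q(t)=\min(Q-1,\max(0,\mathrm{round}(t)))$ be the fixed-point ReLU.

**Theorem 3.** *Assume that learning with errors (LWE) with polynomial modulus is hard. Then no algorithm running in time $\mathrm{poly}(s,B,Q,1/\sigma)$ learns $\sigma$-smoothed residual networks with one block and activation $\rho_Q$ under every distribution, with $\epsilon=0.1$ and success probability $3/4$. This holds for any number of label digits.*

The algorithm is improper: its hypothesis solves a semidefinite program. It also needs precise labels. For fixed $Q$, Theorem 1 reads $O(s^2\log(sB)+\log\frac1{\sigma\epsilon\delta})$ digits, and Section 5.3 shows that logarithmically many digits cannot suffice.

### 1.1 Approach and Related Work

Because of the skip connections, the output of a residual network is a linear combination of the values of all its units. After the perturbation, the coefficients satisfy no small integer relation. Lattice reduction [9] therefore converts each label into the vector of unit values, written in an unknown basis.

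We never find this basis. We record the quadratic equations satisfied by the vectors seen so far, and use them to define a semidefinite relaxation of the forward pass. Our main technical result is that one linear objective, the same for all inputs, makes this degree-two relaxation exact at every depth. The objective has polynomial bit length, so it can be learned from mistakes by cutting planes.

The strongest polynomial-time results that we know for wide networks concern one hidden layer and Gaussian inputs [6, 10, 11, 12]. Unlike ours, several of them tolerate noise. For deeper networks, the algorithm of [13] is exponential in the size of the network, and [14] treats dense quadratic networks of slowly growing depth under a gap assumption. Polynomial depth has been reached when intermediate values are supplied as separate labels [15, 16]. Boix-Adserà [17] extracts decision trees from a representation in which their intermediate values are linear. To our knowledge, Theorems 1 and 2 are the first polynomial-time guarantees for smoothed networks of unbounded depth with a single output.

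Several ingredients come from earlier work. Kocaoglu, Shanmugam, Dimakis and Klivans [18] observed that perturbed coefficients make the value of a sparse polynomial determine the values of its terms. They used this to learn in time exponential in the number of terms, and Definition 4 extends their separation condition. Lemma 1 is a real-valued form of the orthogonal lattice step of Nguyen and Stern [19]. Lattice reduction was applied to a single neuron in [20].

Coron and Gini recover the unknown basis in the hidden subset sum problem when the hidden bits are random, using quadratic equations [21] or statistical methods [22]. For arbitrary bits this task is NP-hard (Section 3). Semidefinite programs built from samples of a variety appear in [23], and the quadratic description of a ReLU is used to verify known networks in [24]. Learning an objective through a relaxed decoder is studied in structured prediction [25], and mistake bounds from the ellipsoid method go back to [26]. Theorem 3 follows the decryption approach to hardness [1, 2] and uses the trapdoors of [27]. Its new step is the simulation of exact labels of a perturbed network.

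## 2 Definitions

Throughout, $\sigma,\epsilon,\delta\in(0,1)$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm.

**Definition 1.** A *$Q$-level activation* is a nonconstant, nondecreasing function $\rho:\mathbb R\to\{-B,\dots,B\}$ with at most $Q$ values. A *residual network* with $L$ blocks computes
$$h_0=V_0(1,x),\qquad u^{(l)}=\rho(W_lh_{l-1}+b_l),\qquad h_l=h_{l-1}+V_lu^{(l)},\qquad f(x)=a\cdot h_L .$$
Here $\rho$ acts entrywise, all parameters are real, and all dimensions are arbitrary. The entries of $u^{(1)},\dots,u^{(L)}$, in this order, are the *units* $u_1,\dots,u_N$.

**Definition 2.** A *dense ReLU network* computes
$$u_j=\max\big(0,\ v_j\cdot(1,x,u_1,\dots,u_{j-1})\big)\quad(1\le j\le N),\qquad f(x)=\theta\cdot(1,x,u_1,\dots,u_N).$$
The entries of the $v_j$ are its *hidden parameters*. Any of them except the biases may be absent, so layered networks are included.

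**Definition 3.** A *$\sigma$-smoothed* network is obtained from an arbitrary network with parameters in $[-B,B]$ by adding an independent $N(0,\sigma^2)$ variable to each parameter.

**Definition 4.** A vector $\theta\in\mathbb R^D$ is *$(H,\mu)$-separated* if $|\theta\cdot v|>\mu$ for every nonzero $v\in\mathbb Z^D$ with $\|v\|_\infty\le H$.

Both kinds of network will be analyzed through the following circuits.

**Definition 5.** A *circuit* on $\mathcal X$ has gates $g_1,\dots,g_M$. Gate $j$ has a pre-activation $p_j$, which is an affine function of $x,g_1,\dots,g_{j-1}$. It is either a *threshold gate*, $g_j=\mathbf 1[p_j>0]$, or a *ReLU gate*, $g_j=\max(0,p_j)$. For $R\ge\max(2,M)$, the circuit is *$R$-bounded* if all coefficients of the $p_j$ have magnitude at most $R$, and $1/R\le|p_j|\le R$ on every input in $\mathcal X$.

**Definition 6.** A feature map $\phi:\mathcal X\to\mathbb Q^D$ has *height* $F$ if, for a known positive integer $q_0\le F$, every $q_0\phi(x)$ is an integer vector with entries of magnitude at most $F$. For such a map we put
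$$\Gamma=(DF)^D,\qquad \Gamma'=3(D+1)2^D\,\Gamma,\qquad H=(D+1)F\,\Gamma'.\tag{1}$$

## 3 Problem Setting

In each round the learner receives $x\in\mathcal X$ and predicts $\hat y$. It then receives $y$, the value $f(x)$ rounded to $\nu$ binary digits after the point. The learner chooses $\nu$, and our algorithm uses only that $|y-f(x)|\le2^{-\nu}$. It knows the numerical parameters in the theorems. It does not know the weights, and it never sees the value of a unit.

We rely on three standard tools.

**Fact 1** ([9]). *Given a basis of an integer lattice of rank $m$, one can find in polynomial time a nonzero lattice vector at most $2^{(m-1)/2}$ times as long as the shortest one.*

**Fact 2** (weak optimization [28, Chapter 4]; see Section 7.3). *Let $\mathcal A$ be a rational affine space of symmetric matrices and $C$ a rational matrix. Let $Z\ge1$ and $0<\eta<1$ be rational. Call $X'\in\mathcal A$ admissible if $X'\succeq0$ and $\|X'\|_F\le Z^2$. In polynomial time one can either report correctly that no admissible matrix exists, or find a rational $X\in\mathcal A$ such that*
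$$X\succeq-\eta I,\qquad\|X\|_F\le2Z^2,\qquad\langle C,X\rangle\ge\langle C,X'\rangle-\eta\ \text{ for all admissible }X'.$$

**Fact 3** (central-cut ellipsoid method [28, Section 3.2]). *Given $m$ and $K\ge1>\eta>0$, there is a procedure that proposes points $C_1,C_2,\ldots\in\mathbb Q^m$ and receives a rational cut $E_i$ after proposing $C_i$. Suppose that some $C^*$ of norm at most $K$ satisfies $\langle C'-C_i,E_i\rangle>0$ for all $i$ and all $C'$ within distance $\eta$ of $C^*$. Then the number of cuts and the bit length of every proposal are at most $\mathrm{poly}(m,\log(K/\eta))$. Each step takes polynomial time.*

**Transparency.** The property that makes a network learnable is that its output features expose its whole computation. Let $f(x)=\theta\cdot\phi(x)$, where $\phi$ has height $F$. For $k\ge1$, we call $f$ *$k$-transparent* if there is an $R$-bounded circuit for which the following hold on $\mathcal X$.

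- **(T1)** Every gate value $g_j(x)$ is a polynomial of degree at most $k$ in $\phi(x)$.
- **(T2)** $f(x)=f^\circ(x,g(x))$ for an affine function $f^\circ$.

The coefficients in (T1) and (T2) must have magnitude at most $R$. The learner knows neither $\phi$, nor $\theta$, nor the circuit.

The labels will give us the space spanned by the features on the sample. It is natural to try to extract the individual gates from this space. However, it is NP-hard to decide whether a rational subspace has a basis of $0/1$ vectors. Given a family of triples in $\{1,\dots,m\}$, consider the space of vectors
$$\big(v_0,\ v_1,\dots,v_m,\ (v_a+v_b+v_c-v_0)_{\{a,b,c\}}\big).$$
Its hyperplane $v_0=0$ has a $0/1$ basis. A $0/1$ vector with $v_0=1$ is exactly a two-coloring with no monochromatic triple. Our algorithm therefore predicts without extracting the gates.

## 4 Algorithm and Guarantees

The algorithm, *LearnTrace*, keeps a list of examples $x^{(1)},\dots,x^{(r)}$ with linearly independent feature vectors, together with their labels $y^{(i)}$. Let $\mathcal X'$ be the set of inputs whose feature vector lies in their span. For $x\in\mathcal X'$, define $w(x)\in\mathbb Q^r$ by
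$$\phi(x)=\sum_{i=1}^rw_i(x)\,\phi(x^{(i)}).$$
By Cramer's rule, the $w_i(x)$ have numerators and a common denominator of magnitude at most $\Gamma$. They can be computed from the labels alone.

**Lemma 1.** *Let $\theta$ be $(H,\mu)$-separated, and let $S=\lceil(2D+3)\Gamma'/\mu\rceil$. Given the labels of $x^{(1)},\dots,x^{(r)}$ and $x$ to accuracy $1/(SF)$, one can decide in polynomial time whether $x\in\mathcal X'$, and if so compute $w(x)$.*

*Proof.* See Section 7.1.

For $x\in\mathcal X'$, let
$$z(x)=\big(1,\ x,\ w(x),\ \text{the monomials of degree }2,\dots,k\text{ in }w(x)\big).$$
We number its coordinates from $0$, and write $e_0,e_1,\dots$ for the coordinate vectors. It has at most $n=d+(D+1)^k$ entries, and its norm is at most $Z=nB\Gamma^k$. By (T1), each gate value is an unknown linear function of $z(x)$.

The algorithm also keeps a linear space $\mathcal M$, spanned by matrices $z(x')z(x')^\top$ of past examples. For a new input $x$, it searches for the unknown matrix $z(x)z(x)^\top$ in
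$$\mathcal A(x)=\{X\in\mathcal M:\ X_{00}=1,\ \ X(e_i-x_ie_0)=0\text{ for }1\le i\le d\}.\tag{2}$$

The next lemma is the main technical statement. Let $\xi=(\xi_1,\dots,\xi_d)$ and $t=(t_1,\dots,t_M)$ be formal variables for the inputs and the gates. The *equation* of gate $j$ is
$$I_j(\xi,t)=\begin{cases}t_j(t_j-1)&\text{for a threshold gate,}\\ t_j\,(t_j-p_j(\xi,t))&\text{for a ReLU gate.}\end{cases}$$
It vanishes at $(x,g(x))$ for every $x\in\mathcal X$.

**Lemma 2.** *Consider an $R$-bounded circuit and an affine function $f^\circ$ with coefficients of magnitude at most $R$. There is a polynomial $\Psi(\xi,t)$ of degree at most two, with coefficients of magnitude $R^{O(M^2)}$, that has the following property. For every $x\in\mathcal X$ and each choice of sign, with $g=g(x)$,*
$$\Psi(x,g)-\Psi(x,t)\pm\big(f^\circ(x,t)-f^\circ(x,g)\big)=\sum_{j=1}^M\alpha_jI_j(x,t)+(t-g)^\top P\,(t-g)\tag{3}$$
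*as polynomials in $t$, for some real numbers $\alpha_j$ and some $P\succeq0$ of norm $R^{O(M^2)}$.*

*Proof.* See Section 7.2.

The matrix $P$ and the numbers $\alpha_j$ depend on $x$, but $\Psi$ does not. Since (3) has degree two, it carries over to the unknown basis.

**Lemma 3.** *Let $f$ be $k$-transparent, and fix the list $x^{(1)},\dots,x^{(r)}$. There is an integer $K$, computable from the parameters, with $\log K=O(M^2\log R+k\log(2DF)+\log d)$, and there is a matrix $C^*$ with $\|C^*\|_F\le K$, such that the following holds. For every space $\mathcal M$ as above, every $x\in\mathcal X'$, every $\eta\ge0$, and every $X\in\mathcal A(x)$ with $X\succeq-\eta I$,*
$$\big\langle C^*,\ z(x)z(x)^\top-X\big\rangle\ \ge\ \Big|\sum_{i=1}^rf(x^{(i)})X_{0,d+i}-f(x)\Big|-K\eta.\tag{4}$$

*Proof.* See Section 7.2.

Thus $C^*$ prefers the true matrix to any feasible matrix that gives a wrong prediction. Whenever the current objective selects such a matrix, we obtain a cut. We set
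$$\eta=\frac{\epsilon}{8(K+3Z^2+1)},\qquad \nu=\Big\lceil\log_2\max\Big(SF,\ \frac{16DZ^2}{\epsilon}\Big)\Big\rceil.\tag{5}$$

> **Algorithm 1: LearnTrace**
>
> **Input:** The parameters $d,B,D,F,k,M,R,\mu,\epsilon$.
>
> Start with an empty list and $\mathcal M=\{0\}$. Let $C$ be the first proposal of the procedure in Fact 3. In each round:
>
> 1. Receive $x$. Apply Fact 2 to $\mathcal A(x)$ and $C$. If it returns $X$, predict $\hat y=\sum_iy^{(i)}X_{0,d+i}$. Otherwise predict $\hat y=0$.
> 2. Receive $y$. If $|\hat y-y|\le\epsilon/2$, go to the next round.
> 3. Otherwise apply Lemma 1 and make exactly one of the following *updates*.
>    - (a) If $x\notin\mathcal X'$, append $(x,y)$ to the list, set $\mathcal M=\{0\}$, and restart the procedure of Fact 3 in the new dimension.
>    - (b) If $x\in\mathcal X'$ and $z(x)z(x)^\top\notin\mathcal M$, enlarge $\mathcal M$ to include this matrix.
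>    - (c) In the remaining case, submit the cut $z(x)z(x)^\top-X$, and let $C$ be the next proposal.

**Theorem 4.** *Let $f=\theta\cdot\phi$ be $k$-transparent. Let $\theta$ be $(H,\mu)$-separated, with $H$ as in (1) and $0<\mu<1$. On every sequence of inputs, Algorithm 1 makes at most*
$$T=\mathrm{poly}\Big(d,\ (D+1)^k,\ M,\ \log\frac{BFR}{\mu\epsilon}\Big)$$
*updates, and each round takes time $T$. In every round without an update, $|\hat y-f(x)|\le\epsilon$.*

*Proof.* See Section 7.3.

*Random examples.* We use the standard conversion [29]. Run Algorithm 1 on independent examples, and output the first predictor that passes $\lceil\epsilon^{-1}\ln((T+1)/\delta)\rceil$ consecutive rounds without an update. A predictor $h$ with $\Pr[|h-f|>\epsilon]>\epsilon$ passes with probability at most $\delta/(T+1)$, and at most $T+1$ predictors are tested.

## 5 An Application: Deep Networks with Perturbed Parameters

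For both architectures we take $\phi(x)=(1,x,u_1,\dots,u_N)$, so that $D=1+d+N\le s$.

### 5.1 Residual Networks

Put $V=[V_0\,|\,V_1\,|\cdots|\,V_L]$. Unrolling the skip connections gives
$$f(x)=\theta\cdot\phi(x),\qquad\theta=V^\top a.\tag{6}$$
Conditioned on $a$, the vector $\theta$ is a spherical Gaussian, even if the vectors $h_l$ have far fewer than $D$ coordinates. It is therefore separated with high probability. Each unit is described by at most $Q-1$ threshold gates, and each of these is a polynomial of degree at most $Q-1$ in the unit. So $f$ is $(Q-1)$-transparent. Section 7.4 gives the bounds and proves Theorem 1.

The features depend on the perturbation. This causes no difficulty, because separation concerns all small integer vectors at once. For the same reason, the inputs may be chosen with full knowledge of the perturbed network.

### 5.2 Dense ReLU Networks

Here the units themselves are the gates, and $k=1$. Rounding the hidden parameters keeps $\log F$ polynomial, and perturbing the biases keeps every pre-activation nonzero. The output weights are not rounded. Theorem 2 is also proved in Section 7.4.

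### 5.3 Necessity of the Assumptions

*Precise labels.* A Boolean circuit of size $m$ is computed by a two-level residual network of width and depth $O(m)$. The network stores each gate in its own coordinate and keeps every pre-activation at distance at least $1/2$ from the threshold. For $\sigma=m^{-c}$ with $c$ large, with high probability the perturbation changes no unit and moves the output by at most $m^{O(1)-c}$. Given any bound of $O(\log m)$ digits, we can choose $c$ so that the rounded labels are exactly those of the circuit. If one-way functions exist, Boolean circuits cannot be learned in polynomial time [30].

*Skip connections.* The same circuit is computed by a plain layered threshold network with one unit in its last hidden layer. After a perturbation of size $m^{-c}$, the label is a random affine function of the circuit's output bit. Such labels can be simulated to any precision from the bit, so the problem stays hard.

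*Few levels.* This is Theorem 3, proved in Section 7.5. One layer of rounding units can decode a noisy lattice point by means of a secret trapdoor. The unit values are then a secret linear image of the lattice point. A perturbed combination of them is therefore just a random linear function of that point, which anyone who generated the example can compute.

## 6 Conclusions

We showed that depth is no obstacle to learning smoothed residual networks with a bounded number of activation levels, or smoothed dense ReLU networks with fixed-point hidden weights. One precise label per example reveals the forward pass in an unknown basis, and a learned semidefinite program reproduces the output on new inputs. With polynomially many activation levels, one block is already hard. The polynomials in our bounds have high degree, and we make no claim of practicality.

Two questions remain. The first is whether the factor $s^{O(Q)}$ can be replaced by $2^{\mathrm{poly}(Q)}\mathrm{poly}(s)$. The second concerns residual networks of unbounded depth with exact ReLU activations and unrounded weights. Their features do not have bounded height, and our results do not cover them.

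## 7 Appendices

### 7.1 Proof of Lemma 1

Multiply the features and the labels by $q_0$. We then have integer vectors $\phi_1,\dots,\phi_{r+1}$ with entries of magnitude at most $F$, the last of which belongs to $x$. We also have numbers $y_i$ with $|y_i-\theta\cdot\phi_i|\le1/S$. Note that $r\le D$.

Let $Y_i$ be the integer nearest to $Sy_i$, so that $|Y_i-S\,\theta\cdot\phi_i|\le2$. Apply Fact 1 to the lattice
$$\Big\{\big(\lambda,\ \textstyle\sum_i\lambda_iY_i\big):\lambda\in\mathbb Z^{r+1}\Big\}.$$

Suppose that $x\in\mathcal X'$. Cramer's rule gives a nonzero integer vector $\lambda$ with $\sum_i\lambda_i\phi_i=0$ and $\|\lambda\|_\infty\le\Gamma$. Then $|\sum_i\lambda_iY_i|\le2\|\lambda\|_1$, so the lattice has a nonzero vector of norm at most $3(D+1)\Gamma$. The vector returned by Fact 1 has norm at most $\Gamma'$.

Conversely, take any nonzero lattice vector of norm at most $\Gamma'$, and put $v=\sum_i\lambda_i\phi_i$. Then $\|v\|_\infty\le(D+1)F\Gamma'=H$, and
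$$S\,|\theta\cdot v|\le\Big|\sum_i\lambda_iY_i\Big|+2\|\lambda\|_1\le(2D+3)\Gamma'\le S\mu .$$
Separation forces $v=0$. Since $\phi_1,\dots,\phi_r$ are independent, $\lambda_{r+1}\ne0$.

Hence $x\in\mathcal X'$ exactly when the returned vector has norm at most $\Gamma'$. In that case $w_i(x)=-\lambda_i/\lambda_{r+1}$. $\square$

### 7.2 Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Give gate $j$ the *score*
$$\psi_j(\xi,t)=\begin{cases}t_j\,p_j(\xi,t)&\text{for a threshold gate,}\\ t_j&\text{for a ReLU gate.}\end{cases}$$
Put $A=R^{4M}$, $E=2R^2A^2$ and $\lambda_j=(1+E)^{M-j}$, and define
$$\Psi=2R^3A\sum_{j=1}^M\lambda_j\psi_j .$$
This polynomial has degree at most two and coefficients of magnitude $R^{O(M^2)}$.

Fix $x$. Write $\bar p_j=p_j(x,g)$ and $\Delta=t-g$. Then
$$p_j(x,t)=\bar p_j+\pi_j,\qquad\pi_j=\sum_{i<j}c_{ji}\Delta_i,\qquad\sum_{i<j}|c_{ji}|\le MR\le R^2 .$$
For polynomials in $\Delta$, write $\equiv$ for equality modulo real linear combinations of the $I_j(x,t)$. Write $\|\cdot\|_1$ for the sum of the magnitudes of the coefficients. A *form* is a homogeneous quadratic polynomial in $\Delta$.

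*Step 1: $\Delta_j\equiv q_j$ for a form $q_j$ in $\Delta_1,\dots,\Delta_j$ with $\|q_j\|_1\le R^{4j}$.*

We use induction on $j$. Put $\tilde\pi_j=\sum_{i<j}c_{ji}q_i$. This is a form in $\Delta_1,\dots,\Delta_{j-1}$ with $\pi_j\equiv\tilde\pi_j$ and $\|\tilde\pi_j\|_1\le R^{4j-2}$.

For a threshold gate, $I_j=(2g_j-1)\Delta_j+\Delta_j^2$ and $2g_j-1=\mathrm{sign}(\bar p_j)$. We take
$$q_j=-\mathrm{sign}(\bar p_j)\,\Delta_j^2 .$$
For a ReLU gate, $g_j(g_j-\bar p_j)=0$ and $2g_j-\bar p_j=|\bar p_j|$. Therefore
$$I_j=|\bar p_j|\,\Delta_j-g_j\pi_j+\Delta_j^2-\Delta_j\pi_j ,$$
and we take
$$q_j=\frac{g_j}{|\bar p_j|}\,\tilde\pi_j+\frac{\Delta_j\pi_j-\Delta_j^2}{|\bar p_j|}.$$
Here $g_j/|\bar p_j|\in\{0,1\}$ and $1/|\bar p_j|\le R$. Since $R\ge2$, we get $\|q_j\|_1\le R^{4j-2}+R^3+R\le R^{4j}$.

*Step 2: the loss in score at gate $j$ controls $\Delta_j^2$, up to the earlier gates.*

For a threshold gate, $\psi_j(x,g)-\psi_j(x,t)=-\bar p_j\Delta_j-g_j\pi_j-\Delta_j\pi_j$. For a ReLU gate the same difference is $-\Delta_j$. By Step 1, $\psi_j(x,g)-\psi_j(x,t)\equiv\ell_j$, where
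$$\ell_j=\begin{cases}|\bar p_j|\,\Delta_j^2-g_j\tilde\pi_j-\Delta_j\pi_j&\text{for a threshold gate,}\\ -q_j&\text{for a ReLU gate.}\end{cases}$$
In both cases $\ell_j$ is a form in $\Delta_1,\dots,\Delta_j$ with $\|\ell_j\|_1\le R^{4j}\le A$. Its coefficient of $\Delta_j^2$ is $|\bar p_j|$ or $1/|\bar p_j|$, and so is at least $1/R$.

Let $m_j=(\sum_{i<j}\Delta_i^2)^{1/2}$. For every real $\Delta$,
$$\ell_j\ \ge\ \frac{\Delta_j^2}{R}-A|\Delta_j|m_j-Am_j^2\ \ge\ \frac{\Delta_j^2}{2R}-\Big(\frac{RA^2}{2}+A\Big)m_j^2 .$$
Since $A\le RA^2/2$, this gives $2R\,\ell_j\ge\Delta_j^2-Em_j^2$.

*Step 3: summation.*

The weights satisfy $\lambda_i-E\sum_{j>i}\lambda_j=1$ for every $i$. Hence
$$2R\sum_j\lambda_j\ell_j\ \ge\ \|\Delta\|^2 .$$
By Step 1, $f^\circ(x,t)-f^\circ(x,g)\equiv q$ for a form $q$ with $\|q\|_1\le R^2A$. In particular $|q|\le R^2A\|\Delta\|^2$.

The left side of (3) is therefore equivalent to the form $2R^3A\sum_j\lambda_j\ell_j\pm q$. This form is nonnegative, and its coefficients have magnitude $R^{O(M^2)}$. Its matrix is the required $P$. $\square$

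**Proof of Lemma 3.** Substitute $\phi(x)=\sum_iw_i(x)\phi(x^{(i)})$ into (T1). This gives a matrix $\Lambda$ with
$$\Lambda z(x')=(1,x',g(x'))\qquad\text{for all }x'\in\mathcal X'.$$
Its first $d+1$ rows are $e_0^\top,\dots,e_d^\top$, and its entries have magnitude at most $R(D+1)^k(DF)^k$.

For a polynomial $q(\xi,t)$ of degree at most two, let $\bar q$ be the symmetric matrix with $q=(1,\xi,t)^\top\bar q\,(1,\xi,t)$. Define
$$C^*=\Lambda^\top\bar\Psi\Lambda,\qquad\mathcal L_X(q)=\langle\Lambda^\top\bar q\Lambda,\ X\rangle .$$
The matrix $C^*$ depends on the list, but not on $\mathcal M$ or $x$.

If $X=z(x')z(x')^\top$ with $x'\in\mathcal X'$, then $\mathcal L_X(q)=q(x',g(x'))$. For such $X$ we also have
$$\sum_if(x^{(i)})X_{0,d+i}=\sum_iw_i(x')\,\theta\cdot\phi(x^{(i)})=f(x').$$
By linearity in $X$, every $X\in\mathcal M$ satisfies
$$\mathcal L_X(I_j)=0,\qquad\mathcal L_X(f^\circ)=\sum_if(x^{(i)})X_{0,d+i}.\tag{7}$$

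Now let $X\in\mathcal A(x)$. By (2), $\mathcal L_X(1)=1$, and $\mathcal L_X$ vanishes on the product of $\xi_i-x_i$ with any affine function. The difference $q(\xi,t)-q(x,t)$ is a sum of such products. So $\mathcal L_X(q)$ is unchanged when $x$ is substituted for $\xi$.

Apply $\mathcal L_X$ to (3). Using (7) and $\Psi(x,g(x))=\langle C^*,z(x)z(x)^\top\rangle$, we obtain
$$\big\langle C^*,z(x)z(x)^\top-X\big\rangle\pm\Big(\sum_if(x^{(i)})X_{0,d+i}-f(x)\Big)=\langle J^\top PJ,\ X\rangle .$$
Here row $j$ of $J$ is the row of $\Lambda$ for gate $j$, minus $g_j(x)e_0^\top$. Since $J^\top PJ\succeq0$ and $X\succeq-\eta I$, the right side is at least $-\eta\,\mathrm{tr}(J^\top PJ)$.

The bounds on $\Lambda$, $\Psi$ and $P$, together with $|g_j(x)|\le R$, give a number $K$ of the stated size that bounds both this trace and $\|C^*\|_F$. The two choices of sign give (4). $\square$

### 7.3 Proof of Theorem 4

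By (5), the labels are accurate enough for Lemma 1, and $|y-f(x)|\le\epsilon/8$. A round without an update therefore has error at most $\epsilon$.

Update (a) increases the dimension of a subspace of $\mathbb Q^D$, so it occurs at most $D$ times. These updates divide the run into at most $D+1$ phases. Within a phase the list is fixed, and so is $C^*$. Update (b) increases $\dim\mathcal M$, so it occurs at most $n^2$ times in a phase.

Consider an update of type (c). The matrix $z(x)z(x)^\top$ lies in $\mathcal A(x)$ and is admissible. Hence Fact 2 did return a matrix $X$, and the cut $E=z(x)z(x)^\top-X$ satisfies
$$\langle C,E\rangle\le\eta,\qquad\|E\|_F\le3Z^2 .$$
Since an update occurred, $|\hat y-f(x)|>3\epsilon/8$. Moreover,
$$\Big|\hat y-\sum_if(x^{(i)})X_{0,d+i}\Big|\le D\cdot2^{-\nu}\cdot2Z^2\le\frac\epsilon8 .$$
Lemma 3 now gives $\langle C^*,E\rangle\ge\epsilon/4-K\eta$. For every $C'$ within distance $\eta$ of $C^*$,
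$$\langle C'-C,\ E\rangle\ \ge\ \frac\epsilon4-(K+3Z^2+1)\,\eta\ =\ \frac\epsilon8\ >\ 0 .$$
By Fact 3, a phase has at most $\mathrm{poly}(n,\log(K/\eta))$ updates of type (c). This proves the bound on the number of updates.

The space $\mathcal M$ is stored as at most $n^2$ matrices $zz^\top$, whose entries have $O(\log(2B)+k\log\Gamma)$ bits. The matrix $C$ has polynomial bit length by Fact 3. All calls to Facts 1–3 therefore have inputs of polynomial size, and each round takes polynomial time. $\square$

**Derivation of Fact 2.** The weak optimization theorem [28] applies to a closed convex set with a known outer radius and a separation oracle. Given a tolerance $\tau$, call a point *deep* if its $\tau$-ball lies in the set. In polynomial time, the theorem either certifies that there is no deep point, or returns a point within $\tau$ of the set whose objective value is at least that of every deep point, minus $\tau$.

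If $\mathcal A$ has at most one point, check it directly. Otherwise parametrize $\mathcal A$ using rational orthogonal directions with norms in $[1/2,1]$. In these coordinates, apply the theorem with $\tau=\eta/2$ to
$$\{X\in\mathcal A:\ X\succeq-\tau I,\ \|X\|_F\le Z^2+\tau\}.$$
Symmetric Gaussian elimination gives the separation oracle for the semidefinite constraint. Every admissible matrix is deep. Every point within $\tau$ of the set satisfies $X\succeq-\eta I$ and $\|X\|_F\le2Z^2$.

### 7.4 Proofs of Theorems 1 and 2

If $\theta\sim N(\bar\theta,\tau^2I_D)$ and $v$ is a nonzero integer vector, then $\theta\cdot v$ is Gaussian with standard deviation at least $\tau$. A union bound gives
$$\Pr[\theta\text{ is not }(H,\mu)\text{-separated}]\le(2H+1)^D\mu/\tau.\tag{8}$$
Also, by Markov's inequality, with probability at least $1-\delta/3$ all perturbed parameters have magnitude at most $B+3s/\delta$. We assume this event below, and put $B'=B+1+\lceil3s/\delta\rceil$.

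**Proof of Theorem 1.** The map $\phi$ has height $F=B$, with $q_0=1$.

*Separation.* With probability at least $1-\delta/3$, we have $\|a\|\ge|a_1|\ge\sigma\delta/3$. Conditioned on $a$, the vector $\theta=V^\top a$ is Gaussian with covariance $\sigma^2\|a\|^2I$. By (8), except with further probability $\delta/3$, it is $(H,\mu)$-separated for
$$\mu=\frac{\sigma^2\delta^2}{9(2H+1)^D}.$$

*Transparency.* Let $\phi_{<j}=(1,x,u_1,\dots,u_{j-1})$. The argument of $\rho$ at unit $j$ is a real linear function of $\phi_{<j}$. For each value $c$ of $\rho$ other than the lowest, introduce the gate $\mathbf 1[u_j\ge c]$. There are $M\le(Q-1)N$ gates. Since $\rho$ is nondecreasing, each is a linear threshold function of $\phi_{<j}$.

The set $\mathcal X$ is finite, so we may shift the bias and rescale. This gives a vector $v$ with $v\cdot\phi_{<j}(x)\ge1$ where the gate is $1$, and $v\cdot\phi_{<j}(x)\le-1$ where it is $0$. These inequalities have at most $D$ unknowns and integer coefficients of magnitude at most $B$. Cramer's rule, applied on a minimal face of their solution set, gives a solution with $\|v\|_\infty\le\Gamma$. We take $v\cdot\phi_{<j}$ as the pre-activation of the gate. Its magnitude lies in $[1,BD\Gamma]$.

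Each unit equals the lowest value of $\rho$ plus the sum of its gates, weighted by the gaps between consecutive values of $\rho$. So each pre-activation is affine in $x$ and the earlier gates, with coefficients of magnitude at most $2BD\Gamma$. In the same way, (6) gives (T2) with coefficients of magnitude at most $2BD\|\theta\|_\infty\le2BDsB'^2$.

Lagrange interpolation writes each gate as a polynomial of degree at most $Q-1$ in its unit, with coefficients of magnitude at most $Q(B+1)^Q$. This is (T1) with $k=Q-1$.

Let $R$ be the largest of these bounds and $(Q-1)N$. Both $\log R$ and $\log(1/\mu)$ are polynomial in $s$, $Q$ and $\log(B/(\sigma\delta))$. Theorem 4 and the conversion that follows it now apply. For fixed $Q$, (5) gives $\nu=O(D^2\log(DB)+\log\frac1{\sigma\epsilon\delta})$. $\square$

**Proof of Theorem 2.** By induction, the pre-activation and the value of unit $j$ are multiples of $2^{-\beta j}$ of magnitude at most $B(DB')^j$. Hence $\phi$ has height $F=2^{\beta N}B(DB')^N$, with $q_0=2^{\beta N}$.

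Fix $x$ and $j$, and condition on every parameter except the bias of unit $j$. At most one value of the rounded bias makes the pre-activation zero, and this value has probability at most $2^{-\beta}/\sigma$. A union bound over $x$ and $j$ shows that, with probability at least $1-\delta/3$, no pre-activation vanishes on $\mathcal X$. Each then has magnitude at least $2^{-\beta N}$.

The network is thus an $F$-bounded circuit, and $f$ is $1$-transparent with $R=F$. By (8), with probability at least $1-\delta/3$, the vector $\theta$ is $(H,\mu)$-separated for $\mu=\sigma\delta/(3(2H+1)^D)$. Theorem 4 applies. $\square$

### 7.5 Proof of Theorem 3

Apart from the parameters of the network, the notation in this subsection is local. Let $n$ be large, and let $q$ be the least prime above $n^5$. Put $\ell=\lceil\log_2q\rceil$ and $d=3n\ell$.

We use the following case of the LWE assumption [31]. Let $A\in\mathbb Z_q^{n\times d}$ and $\mathbf s\in\mathbb Z_q^n$ be uniform. Let $\mathbf e\in\mathbb Z^d$ have independent entries obtained by rounding $N(0,n)$. Then no probabilistic polynomial-time algorithm distinguishes $(A,\ A^\top\mathbf s+\mathbf e\bmod q)$ from uniform with constant advantage. We condition on $\|\mathbf e\|_\infty\le n$, which changes the distribution by an exponentially small amount.

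Suppose that a learner as in the theorem exists. As usual, its hypothesis must be computable in polynomial time.

*The trapdoor.* Following [27], let $G=I_n\otimes(1,2,\dots,2^{\ell-1})$. Draw $A_0\in\mathbb Z_q^{n\times2n\ell}$ and $R\in\{0,1\}^{2n\ell\times n\ell}$ uniformly, and put $A=[A_0\mid G-A_0R]$. By the leftover hash lemma [32], $A$ is within total variation distance $o(1)$ of uniform.

Let $R'$ be $R$ stacked on $I_{n\ell}$, so that $AR'\equiv G\pmod q$. Let $Y$ be the $0/1$ matrix of binary digits of $2d^2A\bmod q$, so that $GY\equiv2d^2A$. Put
$$T=2d^2I_d-R'Y .$$
Then $AT\equiv0\pmod q$. Since $\|R'Y\|\le d^2$, all singular values of $T$ lie in $[d^2,3d^2]$.

*The input distribution.* Draw $\mathbf s$, $\mathbf e$ and a uniform bit $\omega$. Let $\mathbf e'$ be $\mathbf e$ with $10n\omega$ added to its first entry. Put
$$x=(A^\top\mathbf s+\mathbf e')\bmod q\ \in\{0,\dots,q-1\}^d,\qquad v=x-\mathbf e'\in\mathbb Z^d .$$
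The triple $(x,v,\omega)$ can be sampled from $A$ alone. For large $n$ we have $\|\mathbf e'\|\le d^2$ and $\|v\|\le qd/3$. Since $T^\top v\equiv(AT)^\top\mathbf s\equiv0\pmod q$, the vector
$$u=T^\top v/q+d^3\mathbf 1$$
has integer entries in $[0,2d^3]$. Moreover,
$$\big\|T^\top x/q+d^3\mathbf 1-u\big\|_\infty\le3d^4/q\le1/8.\tag{9}$$
Let $J$ be the matrix of the linear map $(1,x,v)\mapsto(1,x,u)$ given by the formula for $u$. It has order $D=2d+1$, and both $\|J\|$ and $\|J^{-1}\|$ are at most $\mathrm{poly}(n)$.

*The unperturbed network.* Let $\kappa_0\in\mathbb R^D$ be the coefficient vector of the linear function $(x_1-v_1)/(10n)$ of $(1,x,v)$. This function is within $0.1$ of $\omega$. Put $\tau=1/(qd^2)$, draw $\gamma\sim N(0,I_D)$, and set
$$\bar\theta=J^{-\top}(\kappa_0+\tau\gamma).$$
Take $Q=2d^3+1$ and a network of width $d+1$ with one block of $d$ units. The first $d$ rows of $\bar V=[\bar V_0\,|\,\bar V_1]$ select $x$ from $(1,x,u)$, and its last row is $\bar\theta^\top$. The other parameters are
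$$\bar W_1=[\,T^\top/q\mid0\,],\qquad\bar b_1=d^3\mathbf 1,\qquad\bar a=(0,\dots,0,1).$$
With probability $1-o(1)$ we have $\|\gamma\|\le2\sqrt D$. A fixed $B=\mathrm{poly}(n)$ then bounds the inputs, the levels and the parameters.

*The perturbation.* Let $\sigma=n^{-c}$ for a large constant $c$. With probability $1-o(1)$, no parameter moves by more than $n\sigma$. Each pre-activation then moves by at most $\sigma\,\mathrm{poly}(n)\le1/8$. By (9), the perturbed units output exactly $u$ on the support of the distribution. By (6),
$$f(x)=\kappa\cdot(1,x,v),\qquad\kappa=J^\top V^\top a.\tag{10}$$

We have $V^\top a=a_{d+1}\bar\theta+\zeta$, where $\zeta$ depends only on the perturbation and $\|\zeta\|\le\sigma\,\mathrm{poly}(n)$. Condition on $A$, $T$ and the perturbation, so that only $\gamma$ is random. Then
$$\kappa\sim N\big(a_{d+1}\kappa_0+J^\top\zeta,\ \ a_{d+1}^2\tau^2I\big).$$
Since $|a_{d+1}-1|\le n\sigma$, this law is within total variation distance $\sigma\,\mathrm{poly}(n)=o(1)$ of $N(\kappa_0,\tau^2I)$.

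Hence the pair $(A,\kappa)$ is within distance $o(1)$ of a uniform matrix together with an independent $N(\kappa_0,\tau^2I)$ vector. In particular, $\|\kappa-\kappa_0\|\le2\tau\sqrt D$ with probability $1-o(1)$. As $\|(1,x,v)\|\le qd$, it follows that $|f(x)-\omega|\le0.2$ on the whole support.

*The distinguisher.* Given a challenge $(A,\mathbf b)$, proceed as follows.

1. Draw $\kappa\sim N(\kappa_0,\tau^2I)$.
2. Sample pairs $(x,v)$, label each $x$ by $\kappa\cdot(1,x,v)$, and run the learner within its time bound to obtain $h$.
3. Draw a uniform bit $\omega$. Let $x^*$ be $\mathbf b$ with $10n\omega$ added to its first entry, modulo $q$.
4. Accept if $\mathbf 1[h(x^*)>1/2]=\omega$.

If the learner asks for $\nu$ digits, we sample $\kappa$ to $\nu+n$ digits. Each label is Gaussian with standard deviation at least $\tau$, so all the rounded labels are correct except with probability $2^{-n}\mathrm{poly}(n)$.

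Suppose that $\mathbf b=A^\top\mathbf s+\mathbf e$. Then $x^*$ is a fresh input with hidden bit $\omega$. By (10), up to total variation distance $o(1)$, the learner has been run on a $\sigma$-smoothed network. If $|h(x^*)-f(x^*)|\le0.1$, then $|h(x^*)-\omega|\le0.3$ and we accept. The acceptance probability is therefore at least $\frac34\cdot\frac9{10}-o(1)>\frac23$.

If $\mathbf b$ is uniform, then $\omega$ is independent of $(h,x^*)$, and the acceptance probability is $1/2$. This contradicts the LWE assumption. $\square$

## References

[1] M. Kearns and L. Valiant, "Cryptographic limitations on learning Boolean formulae and finite automata," *J. ACM*, 1994.

[2] A. Klivans and A. Sherstov, "Cryptographic hardness for learning intersections of halfspaces," *J. Comput. Syst. Sci.*, 2009.

[3] S. Chen, A. Gollakota, A. Klivans, and R. Meka, "Hardness of noise-free learning for two-hidden-layer neural networks," *NeurIPS*, 2022.

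[4] S. Li, I. Zadik, and M. Zampetakis, "On the hardness of learning one hidden layer neural networks," arXiv:2410.03477.

[5] D. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, 2004.

[6] P. Awasthi, A. Tang, and A. Vijayaraghavan, "Efficient algorithms for learning depth-2 neural networks with general ReLU activations," *NeurIPS*, 2021.

[7] A. Daniely, N. Srebro, and G. Vardi, "Computational complexity of learning neural networks: Smoothness and degeneracy," *NeurIPS*, 2023.

[8] Z. Liu, B. Wu, W. Luo, X. Yang, W. Liu, and K.-T. Cheng, "Bi-Real Net: Enhancing the performance of 1-bit CNNs with improved representational capability and advanced training algorithm," *ECCV*, 2018.

[9] A. K. Lenstra, H. W. Lenstra, and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, 1982.

[10] Z. Zheng, "Polynomial learning of positive ReLU networks under Gaussian inputs," arXiv:2610.25116.

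[11] I. Diakonikolas, J. Diakonikolas, P. Wang, and N. Zarifis, "Learning positive linear combinations of ReLUs in fully polynomial time," arXiv:2610.32940.

[12] Z. Liu, "Learning ReLU networks with few negative output weights in polynomial time," arXiv:2612.46329.

[13] S. Chen, A. Klivans, and R. Meka, "Learning deep ReLU networks is fixed-parameter tractable," *FOCS*, 2021.

[14] Z. Allen-Zhu and Y. Li, "Backward feature correction: How deep learning performs deep (hierarchical) learning," *COLT*, 2023.

[15] E. Malach, "Auto-regressive next-token predictors are universal learners," *ICML*, 2024.

[16] A. Daniely, "Deep networks learn deep hierarchical models," arXiv:2601.00455.

[17] E. Boix-Adserà, "Towards a theory of model distillation," arXiv:2403.09053.

[18] M. Kocaoglu, K. Shanmugam, A. G. Dimakis, and A. Klivans, "Sparse polynomial learning and graph sketching," *NIPS*, 2014.

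[19] P. Nguyen and J. Stern, "The hardness of the hidden subset sum problem and its cryptographic implications," *CRYPTO*, 1999.

[20] M. J. Song, I. Zadik, and J. Bruna, "On the cryptographic hardness of learning single periodic neurons," *NeurIPS*, 2021.

[21] J.-S. Coron and A. Gini, "A polynomial-time algorithm for solving the hidden subset sum problem," *CRYPTO*, 2020.

[22] J.-S. Coron and A. Gini, "Provably solving the hidden subset sum problem via statistical learning," *Mathematical Cryptology*, vol. 1, no. 2, pp. 70–84.

[23] D. Cifuentes and P. Parrilo, "Sampling algebraic varieties for sum of squares programs," *SIAM J. Optim.*, 2017.

[24] A. Raghunathan, J. Steinhardt, and P. Liang, "Semidefinite relaxations for certifying robustness to adversarial examples," *NeurIPS*, 2018.

[25] A. Kulesza and F. Pereira, "Structured learning with approximate inference," *NIPS*, 2007.

[26] W. Maass and G. Turán, "How fast can a threshold gate learn?" in *Computational Learning Theory and Natural Learning Systems*, MIT Press, 1994.

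[27] D. Micciancio and C. Peikert, "Trapdoors for lattices: Simpler, tighter, faster, smaller," *EUROCRYPT*, 2012.

[28] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[29] D. Angluin, "Queries and concept learning," *Machine Learning*, 1988.

[30] O. Goldreich, S. Goldwasser, and S. Micali, "How to construct random functions," *J. ACM*, 1986.

[31] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *J. ACM*, 2009.

[32] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby, "A pseudorandom generator from any one-way function," *SIAM J. Comput.*, 1999.
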